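# Finite memory clustered filters for Markov jump linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clustered information filter of Costa and de Saporta selects its gain from the current mode and the whole history of clusters. With two or more clusters, its table of gains grows exponentially with the horizon. We show that a finite part of this history suffices. We assume an ergodic Markov chain, a state that is uniformly controllable from the noise, and a nonsingular measurement noise uncorrelated with the state noise. For every partition into clusters, the clustered filter has bounded error if and only if, for some $m$, a system of coupled algebraic Riccati equations indexed by the current mode and the last $m$ clusters has a positive semidefinite solution. In that case, for large $m$, remembering only $m$ clusters raises the mean square error by at most $C\gamma^m$, $\gamma<1$, uniformly in time. Moreover, a table of size polynomial in $1/\varepsilon$ comes within $\varepsilon$ of the clustered filter at all times. The constants depend on the system and the partition. The Kalman filter is a particular case, and an example shows that the exponential order cannot be improved.

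## 1 Introduction

When the modes of a Markov jump linear system (MJLS) are observed, the Kalman filter (KF) is the best linear estimator of the state. Its gain depends on the whole trajectory of the modes, which makes pre-computation impractical. The standard Markovian linear minimum mean square estimator (LMMSE) [5, Ch. 5] needs only one gain per mode and time instant, but its error may diverge while that of the KF stays bounded.

Costa and de Saporta [4] connected these two filters. They partition the $N$ modes into $N_C$ clusters and let the gain depend on the current mode and all past clusters. Their main theorem gives the optimal Luenberger observer under this constraint, the clustered information LMMSE (CLMMSE). For $N_C\ge2$ and horizon $s$ it stores $N(N_C^s-1)/(N_C-1)$ gains, so the exponential growth remains.

Gains indexed by a finite history were used for packet losses by Smith and Seiler [14], and for losses and delays by Dolz et al. [7]. These designs presuppose that a Riccati equation or a matrix inequality is solvable. Deciding feasibility, and describing the trade-off between performance and complexity analytically, are left for further research in [7]. Sinopoli et al. [13] give necessary and sufficient conditions, which differ in general, for boundedness of the KF under Bernoulli losses. Bougerol [2] proves almost sure forgetting for the KF with random coefficients. Lee and Dullerud [12] show that finite path dependence suffices for uniform, rather than mean square, stabilization. Pre-computation by quantization in continuous time is studied in [6].

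In this paper we remove the dependence on the horizon from the theorem of [4], at the price of an arbitrarily small loss. Suppose that the chain is ergodic and that the state is uniformly controllable from the noise. Whenever the error of the CLMMSE does not tend to infinity, we prove that a sufficiently long finite memory gives bounded error. The loss is exponentially small in the memory, uniformly in time. We assume no stabilizing gain, no bound on the Riccati solutions along individual trajectories, and no positivity of the transition probabilities. The partition is arbitrary, so the cluster process need not be Markov. We know of no earlier result of this kind for the CLMMSE.

Section 2 formulates the problem. Section 3 gives the optimal gains, the main result (Theorem 3.3) and the proofs. Section 4 counts the gains and discusses the KF and general linear filters. The examples in Section 5 show the limits of the result.

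## 2 Problem formulation

Consider the MJLS
$$
x_{k+1}=A_{\theta(k)}x_k+G_{\theta(k)}w_k,\qquad y_k=L_{\theta(k)}x_k+H_{\theta(k)}w_k,\qquad k\ge0, \tag{1}
$$
with $x_k\in\mathbb R^{n_x}$. The Markov chain $\theta$ has states $1,\dots,N$, transition matrix $P=[p_{ij}]$ and law $\pi_k$ at time $k$. The initial state has mean $\bar x$ and covariance $\Psi$. The $w_k$ are centered, have identity covariance, and are uncorrelated with each other and with $x_0$. The pair $(x_0,w)$ is independent of $\theta$. As in [4], $G_iH_i'=0$ and $H_iH_i'>0$ for all $i$.

Fix a partition $S_1,\dots,S_{N_C}$ of the modes, and let $\rho(k)$ be the index of the cluster containing $\theta(k)$. For a *memory* $m\in\{0,1,\dots,\infty\}$ put
$$
v_k=\big(\rho(\max(k-m,0)),\dots,\rho(k-1),\theta(k)\big).
$$
Since $v_{k+1}$ is determined by $v_k$ and $\theta(k+1)$, this is a Markov chain. We denote its transition probabilities by $p(u,v)$ and set $p_k(v)=\Pr(v_k=v)$. We write $A_v,G_v,L_v,H_v$ for the matrices of the mode in which $v$ ends. An *observer with memory $m$* is
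$$
\widehat x_{k+1}=A_{\theta(k)}\widehat x_k+M_k(v_k)\,(y_k-L_{\theta(k)}\widehat x_k),\qquad \widehat x_0=\bar x . \tag{2}
$$

We optimize over the larger class $\mathcal L_k^m$ of estimators
$$
z=z^0+\sum_{j=0}^{k-1}D_jy_j , \tag{3}
$$
where $z^0$ is any function of $\theta(0),\dots,\theta(k)$ and $D_j$ is any function of $v_j,\theta(j+1),\dots,\theta(k)$. Unrolling (2) shows that $\widehat x_k\in\mathcal L_k^m$. Define
$$
J_k^m=\min_{z\in\mathcal L_k^m}E|x_k-z|^2 ,
$$
where $|\cdot|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. Clearly $J_k^m$ is nonincreasing in $m$, and $J_k^m=J_k^\infty$ for $k\le m$.

The main theorem uses two assumptions.

**(A1)** $P$ is irreducible and aperiodic. Its invariant law is denoted by $\pi$, and $\pi_*=\min_i\pi(i)$.

**(A2)** There is $d\ge1$ such that $[\,G_{i_d},\ A_{i_d}G_{i_{d-1}},\ \dots,\ A_{i_d}\cdots A_{i_2}G_{i_1}]$ has rank $n_x$ whenever $p_{i_1i_2}\cdots p_{i_{d-1}i_d}>0$.

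Assumption (A2) holds with $d=1$ if all $G_iG_i'>0$, and with $d=2$ in the numerical example of [4].

## 3 Finite memory CLMMSE computation

For an observer (2), let $\widetilde x_k=x_k-\widehat x_k$ and
$$
X_k(v)=E\big(\widetilde x_k\widetilde x_k'\,\mathbb 1_{\{v_k=v\}}\big).
$$

**Example 3.1.** Let $S_1=\{1,2\}$ and $S_2=\{3\}$, and suppose that $(\theta(0),\dots,\theta(3))=(3,3,2,3)$. Then $v_3=(2,2,1,3)$ for $m=\infty$, and $v_3=(1,3)$ for $m=1$. At time $k\ge1$ there are $3\cdot2^k$ matrices $X_k(v)$ in the first case and six in the second.

#### Coupled Riccatis with memory $m$

For $Y\ge0$ and $p>0$ let
$$
\mathcal M_u(Y,p)=A_uYL_u'(L_uYL_u'+pH_uH_u')^{-1},\qquad
\mathcal R_u(Y,p)=A_uYA_u'+pG_uG_u'-\mathcal M_u(Y,p)L_uYA_u' .
$$
Completing squares gives, for every $M$,
$$
(A_u-ML_u)Y(A_u-ML_u)'+p\,(G_uG_u'+MH_uH_u'M')\ \ge\ \mathcal R_u(Y,p), \tag{4}
$$
with equality at $M=\mathcal M_u(Y,p)$. In particular $\mathcal R_u$ is nondecreasing in $Y$. Set $Y_0(i)=\pi_0(i)\Psi$ and
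$$
Y_{k+1}(v)=\sum_{u:\,p_k(u)>0}p(u,v)\,\mathcal R_u\big(Y_k(u),p_k(u)\big),\qquad
M_k^\star(u)=\mathcal M_u\big(Y_k(u),p_k(u)\big), \tag{5}
$$
with $M_k^\star(u)=0$ if $p_k(u)=0$.

Under (A1) and for finite $m$, let $\bar p$ be the law of $v_m$ when $\pi_0=\pi$. The algebraic version of (5), indexed by the support of $\bar p$, is
$$
\bar Y(v)=\sum_u p(u,v)\,\mathcal R_u\big(\bar Y(u),\bar p(u)\big),\qquad
\bar M(u)=\mathcal M_u\big(\bar Y(u),\bar p(u)\big). \tag{6}
$$

Recursion (5) is that of the Markovian filter [5, Ch. 5] for the chain $v_k$, in the spirit of [14]. For $m=\infty$ it gives the CLMMSE. We need its optimality in the whole class (3).

**Theorem 3.2.** *For every partition and every $m\le\infty$, the observer with gains $M^\star$ satisfies $X_k=Y_k$, and*
$$
E\big((x_k-z)(x_k-z)'\mathbb 1_{\{v_k=v\}}\big)\ge Y_k(v)\qquad\text{for all }z\in\mathcal L_k^m\text{ and all }v .
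$$
*Hence $J_k^m=\sum_v\operatorname{tr}Y_k(v)$, and $J_k^\infty$ is the mean square error of the CLMMSE.*

**Proof.** For any observer,
$$
\widetilde x_{k+1}=F_k\widetilde x_k+(G_{v_k}-M_kH_{v_k})w_k,\qquad F_k=A_{v_k}-M_kL_{v_k},
$$
and $E(\widetilde x_k\mid\theta)=0$. Given $\theta$, the noise $w_k$ is uncorrelated with $x_k$, $\widetilde x_k$ and $y_0,\dots,y_{k-1}$. The Markov property therefore yields
$$
X_{k+1}(v)=\sum_up(u,v)\Big[F_k(u)X_k(u)F_k(u)'+p_k(u)\big(G_uG_u'+M_k(u)H_uH_u'M_k(u)'\big)\Big]. \tag{7}
$$
By (4), the gains $M^\star$ give $X_k=Y_k$. For these gains we prove by induction on $k$ that
$$
E\big(\widetilde x_ky_j'\mid v_j,\theta(j+1),\dots,\theta(k)\big)=0,\qquad j<k. \tag{8}
$$
There is nothing to prove for $k=0$. The conditioning in (8) determines $v_k$, so (8) implies
$$
E\big(\widetilde x_kz'\mathbb 1_{\{v_k=v\}}\big)=0,\qquad z\in\mathcal L_k^m. \tag{9}
$$

Assume (8) at time $k$. At time $k+1$, the Markov property lets us drop $\theta(k+1)$ from the conditioning. For $j<k$ we then obtain $F_k$ times the left side of (8), which is zero. For $j=k$, (9) with $z=\widehat x_k$ gives $E(\widetilde x_kx_k'\mid v_k=u)=Y_k(u)/p_k(u)$. Thus
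$$
E(\widetilde x_{k+1}y_k'\mid v_k=u)=(A_u-M_k^\star L_u)Y_k(u)L_u'/p_k(u)-M_k^\star H_uH_u'=0 .
$$
This completes the induction. Finally, write $x_k-z=\widetilde x_k+(\widehat x_k-z)$. The cross terms in the second moment vanish by (9). $\square$

**Theorem 3.3.** *Assume (A1) and (A2), and fix any partition. The following are equivalent:*

*(i) $\liminf_{k\to\infty}J_k^\infty<\infty$;*

*(ii) $\sup_kJ_k^m<\infty$ for some finite $m$;*

*(iii) equation (6) has a positive semidefinite solution for some finite $m$.*

*If they hold, there are $m_0,C<\infty$ and $\gamma\in(0,1)$, depending on the system and the partition, with the following properties.*

*(a) For all $m\ge m_0$ and all $k\ge0$,*
$$
0\le J_k^m-J_k^\infty\le C\gamma^m .
$$

*(b) For every finite $m\ge m_0$, equation (6) has a unique positive semidefinite solution. There is $k_m\le C^m$ such that the observer using $M_k^\star$ for $k<k_m$ and $\bar M$ for $k\ge k_m$ satisfies*
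$$
E|\widetilde x_k|^2\le J_k^\infty+C\gamma^m\qquad\text{for all }k\ge0 .
$$

*(c) $|J_k^\infty-J|\le C\gamma^k$ for a number $J$ that does not depend on $\pi_0$, $\bar x$ or $\Psi$.*

The proof encloses $J_k^m$ and $J_k^\infty$ between the values of two control problems with horizon about $m/2$. In the lower problem, the controller is told the mode at the end of the horizon. In the upper problem it is not, and it pays a terminal cost. We show that the two values are exponentially close. Birch [1] used a similar enclosure for the entropy of a function of a Markov chain.

For the rest of this section (A1) and (A2) hold. The constants $C<\infty$ and $\gamma\in(0,1)$ may change from line to line. They never depend on the time, the memory or the horizon.

#### The dual problem

We use the duality between filtering and control with a time reversed chain, see [9]. Fix $k$, put $\vartheta_t=\theta(k-1-t)$, and let $r_t$ be the cluster of $\vartheta_t$. In (3) write $U_t=D_{k-1-t}$, and define
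$$
\Xi_0=I,\qquad \Xi_{t+1}=\Xi_tA_{\vartheta_t}-U_tL_{\vartheta_t},\qquad c_t=|\Xi_tG_{\vartheta_t}|^2+|U_tH_{\vartheta_t}|^2 . \tag{10}
$$
Substituting (1) repeatedly gives
$$
x_k-z=\Xi_kx_0-z^0+\sum_{t<k}(\Xi_tG_{\vartheta_t}-U_tH_{\vartheta_t})w_{k-1-t}.
$$
The best offset is $z^0=\Xi_k\bar x$, and the optimal estimator of Theorem 3.2 does not use $\theta(k)$. Hence
$$
J_k^m=\min E\Big(\sum_{t<k}c_t+|\Xi_k\Psi^{1/2}|^2\Big), \tag{11}
$$
where $U_t$ ranges over functions of $\vartheta_0,\dots,\vartheta_t$ and $r_{t+1},\dots,r_{\min(t+m,k-1)}$. So the memory of the filter is a preview of clusters for the controller.

There is $q>0$ such that, along every possible path and for all $\Xi_t$ and all controls,
$$
q\,|\Xi_t|^2\le c_t+\dots+c_{t+d-1}. \tag{12}
$$
Indeed, if the right side vanishes, then the controls vanish and $\Xi_t$ annihilates a matrix from (A2). The right side is thus a positive definite quadratic form in $(\Xi_t,U_t,\dots,U_{t+d-1})$, and there are finitely many paths of length $d$. The inequality holds row by row.

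Let $\mathbb P$ and $\mathbb E$ refer to the law under which $\vartheta$ is a stationary Markov chain with transition matrix $Q(i,j)=\pi(j)p_{ji}/\pi(i)$. With respect to $\mathbb P$, the actual law of $(\vartheta_0,\dots,\vartheta_t)$ has density $\chi=\pi_{k-1-t}(\vartheta_t)/\pi(\vartheta_t)$. By (A1),
$$
\chi\le1/\pi_*,\qquad|\chi-1|\le C\gamma^{k-t}. \tag{13}
$$

A *policy with horizon $a$* is a sequence $U_0,\dots,U_{a-1}$ in which $U_t$ is a function of $\vartheta_0,\dots,\vartheta_t$ and $r_0,\dots,r_a$. In an *anchored* policy, $U_t$ may also depend on $\vartheta_a$. Let
$$
V_a^-=\min\Big\{\mathbb E\sum_{t<a}c_t:\ \text{anchored policies with horizon }a\Big\}.
$$
Such minima are attained, since the cost is a nonnegative quadratic function of finitely many variables.

**Lemma 3.4.** *For $k>a$, $J_k^\infty\ge(1-C\gamma^{k-a})V_a^-$. In particular, (i) implies $\sup_aV_a^-<\infty$.*

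**Proof.** Take an anchored policy with horizon at least $a$, and any Markov law for $\vartheta$, not necessarily homogeneous. For $t<a$, replace $U_t$ by its conditional expectation given $\vartheta_0,\dots,\vartheta_a$. The conditional law of the path after time $a$ depends only on $\vartheta_a$, so the result is an anchored policy with horizon $a$. By linearity of (10), $\Xi_t$ is also replaced by its conditional expectation, for $t\le a$. By Jensen's inequality, the expectations of $c_t$ ($t<a$) and of $|\Xi_t|^2$ ($t\le a$) do not increase. We call this operation *averaging*.

Now average the minimizer of (11), with $m=\infty$, under the actual law, and apply (13). $\square$

#### A stabilizing policy with finite preview

For a cluster index $c$ let $Q_c(i,j)=Q(i,j)\mathbb 1_{\{j\in S_c\}}$. For a word $\sigma=(\sigma_1,\dots,\sigma_n)$ of length $|\sigma|=n\ge0$, let $Q_\sigma=Q_{\sigma_1}\cdots Q_{\sigma_n}$. Write $r(s,t]=(r_{s+1},\dots,r_t)$, so that
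$$
Q_\sigma(i,j)=\mathbb P\big(r(0,n]=\sigma,\ \vartheta_n=j\mid\vartheta_0=i\big).
$$
If $\mu$ is the smallest positive entry of $Q$, every positive entry of $Q_\sigma$ is at least $\mu^{|\sigma|}$.

Call a nonempty set of modes *mergeable* if it lies in the support of a column of some $Q_\sigma$. For pairs this is the notion used in [15]. Call it *linked* if it lies in the support of a row of some $Q_\sigma$. There are finitely many sets of modes, so for some $\ell_0$ every mergeable set has such a word of length at most $\ell_0$.

To *run a policy from time $s$* means to evaluate it on the path shifted by $s$ and multiply its controls on the left by $\Xi_s$. Its states are then also multiplied on the left by $\Xi_s$.

**Lemma 3.5.** *If $\sup_aV_a^-<\infty$, there is a policy, not anchored, with some horizon $h\ge1$, such that $\mathbb E(|\Xi_h|^2\mid\vartheta_0)\le1/2$.*

**Proof.** By (12), an optimal anchored policy satisfies $q\sum_{t\le a-d}\mathbb E|\Xi_t|^2\le dV_a^-$. Given $\epsilon>0$, we can therefore take $a$ large and find $\ell$ with $1\le\ell\le a-\ell_0$ and $\mathbb E|\Xi_\ell|^2\le\epsilon$.

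Let $S$ be mergeable. Choose $\sigma$ and $j$ with $|\sigma|\le\ell_0$ and $Q_\sigma(i,j)>0$ for all $i\in S$. Average the policy down to horizon $\ell+|\sigma|$. In its first $\ell$ controls, substitute $\sigma$ for $r(\ell,\ell+|\sigma|]$ and $j$ for the anchor. This gives a policy with horizon $\ell$ that is not anchored. Its final state $\Phi^S$ satisfies $\mathbb E\big(|\Phi^S|^2Q_\sigma(\vartheta_\ell,j)\big)\le\epsilon$. Summing over mergeable sets,
$$
\Delta:=\sum_S|\Phi^S|^2\mathbb 1_{\{\vartheta_\ell\in S\}}\quad\text{satisfies}\quad\mathbb E(\Delta\mid\vartheta_0)\le\frac{2^N\epsilon}{\pi_*\mu^{\ell_0}}\le\frac12
$$
for a suitable $\epsilon$, which we fix. Let $\Gamma\ge1$ bound all the $|\Phi^S|^2$ on all paths.

Take $h=b\ell$. For $0\le n\le b$, let $j_n$ be the smallest mode $j$ with $Q_{r(n\ell,h]}(\vartheta_{n\ell},j)>0$. For $n<b$, run from time $n\ell$ the policy of the mergeable set
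$$
S^{(n)}=\{i:\ Q_{r((n+1)\ell,h]}(i,j_n)>0\}.
$$
This choice uses only $\vartheta_{n\ell}$ and the clusters up to time $h$, so it defines a policy with horizon $h$.

The set of modes that can still be reached at time $h$ shrinks along the path. Hence $j_{n+1}\ge j_n$, and the inequality is strict if $\vartheta_{(n+1)\ell}\notin S^{(n)}$. This can happen in at most $N-1$ blocks. Denoting by $\Delta_n$ the variable $\Delta$ on the path shifted by $n\ell$, we get
$$
|\Xi_h|^2\le\Gamma^{N}\sum_{F\subset\{0,\dots,b-1\},\ \#F<N}\ \prod_{n\notin F}\Delta_n .
$$
By the Markov property, $\mathbb E(|\Xi_h|^2\mid\vartheta_0)\le\Gamma^N(b+1)^N2^{N-b}$. This is at most $1/2$ for large $b$. $\square$

Until the proof of Theorem 3.3 we assume $\sup_aV_a^-<\infty$. To *stabilize from time $s$* means to run the policy of Lemma 3.5 from times $s,s+h,s+2h,\dots$

**Lemma 3.6.** *There is $K<\infty$ such that the value*
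$$
V_a^+=\min\Big\{\mathbb E\Big(\sum_{t<a}c_t+K|\Xi_a|^2\Big):\ \text{policies with horizon }a\Big\}
$$
*satisfies $J_k^m\le(1+C\gamma^{k-a})V_a^+$ for all $\pi_0$, all $k>a$ and all $m$ with $\max(a,h)\le m\le\infty$.*

**Proof.** In (11), use a minimizer of $V_a^+$ before time $a$. Then stabilize as long as the blocks end by time $k-1$, and use zero controls in the at most $h$ remaining steps. These controls are admissible.

The cost from time $a$ on, including the term in $\Psi$, is at most $\kappa_0\sum_{n:\,a+nh<k}|\Xi_{a+nh}|^2$, for a constant $\kappa_0$ that does not depend on $K$. By Lemma 3.5 and (13), its actual expectation is at most $(2\kappa_0/\pi_*)\,\mathbb E|\Xi_a|^2$. Take $K=2\kappa_0/\pi_*$, and apply (13) to the cost before time $a$. $\square$

#### The information carried by the anchor

The anchor may reveal something about earlier modes that the clusters do not. Ergodicity alone does not make the filter of a hidden chain forget its initial condition [10], and the exponential bounds of [15] require all pairs of modes to be mergeable. We only need an estimate for linked modes. It rests on an alternative related to those in [3, 11]: two laws either can be told apart by the clusters, or acquire a common part.

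For a row vector $z$, let $\|z\|$ be its $\ell^1$ norm, let $z^\pm$ be its positive and negative parts, and put $\psi(z)=(\|z^+\|\,\|z^-\|)^{1/2}$. The unit row vectors are $e_i$. For a horizon $a$, write
$$
\omega=(\vartheta_0,r_0,\dots,r_a),\qquad Z=\vartheta_a .
$$
Let $\widehat Z$ be drawn from the conditional law of $Z$ given $\omega$, independently of the path given $\omega$.

**Lemma 3.7.** *If $z$ has linked support, then*
$$
\sum_{|\sigma|=n}\psi(zQ_\sigma)\le C\gamma^n\psi(z). \tag{14}
$$
*If $\{i,i_0\}$ is linked and $\Omega_\sigma(i,i_0)=\sum_{j:\,Q_\sigma(i_0,j)=0}Q_\sigma(i,j)$, then*
$$
\sum_{|\sigma|=n}\big(\Omega_\sigma(i,i_0)\,\|e_{i_0}Q_\sigma\|\big)^{1/2}\le C\gamma^n . \tag{15}
$$
*For $t\le a$, the laws of $(\vartheta_0,\dots,\vartheta_t,\omega,Z)$ and $(\vartheta_0,\dots,\vartheta_t,\omega,\widehat Z)$ are within $C\gamma^{a-t}$ in total variation.*

**Proof.** Consider the compact set of pairs $(u_1,u_2)$ of probability vectors whose supports have a linked union. On this set define
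$$
f_n(u_1,u_2)=\sum_{|\sigma|=n}\big(\|u_1Q_\sigma\|\,\|((u_2-u_1)Q_\sigma)^+\|\big)^{1/2}.
$$
We have $(zQ_\sigma)^+\le z^+Q_\sigma$, and $\sum_{|\sigma|=n}\|uQ_\sigma\|=\|u\|$ for $u\ge0$. By Cauchy–Schwarz, the continuous functions $f_n$ are at most 1 and nonincreasing in $n$.

Suppose that $f_n(u_1,u_2)=1$ for all $n$. By the equality cases, $u_1Q_\sigma$ and $u_2Q_\sigma$ have disjoint supports and equal norms for every $\sigma$. Choose a mode $i$, a word $\sigma_0$ of length $t$, and $\epsilon>0$ such that $u:=e_iQ_{\sigma_0}$ dominates both $\epsilon u_1$ and $\epsilon u_2$. The supports are disjoint, so $t\ge1$. Consider the event
$$
\vartheta_0=i,\quad r(0,t]=\sigma_0,\quad\vartheta_t\in\operatorname{supp}u_1,\quad\vartheta_{t+n}\in\operatorname{supp}\big(u_2Q_{r(t,t+n]}\big).
$$
It has probability zero. If instead $\vartheta_t$ and $\vartheta_{t+n}$ are drawn independently from their conditional laws given $\vartheta_0$ and $r(0,t+n]$, its probability is at least
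$$
\pi(i)\,\epsilon^2\sum_{|\sigma|=n}\frac{\|u_1Q_\sigma\|^2}{\|uQ_\sigma\|}\ \ge\ \pi(i)\,\epsilon^2 .
$$
Here terms with zero denominator are omitted, and the last step is Cauchy–Schwarz.

By Pinsker's inequality, the conditional mutual information of $\vartheta_t$ and $\vartheta_{t+n}$ given $(\vartheta_0,r(0,t+n])$ is at least $2\pi(i)^2\epsilon^4$ for every $n$. By the Markov property and stationarity, this information equals $g(t+n)-g(n)$, where $g(n)\in[0,\log N]$ is the conditional entropy of $\vartheta_n$ given $(\vartheta_0,r(0,n])$. Summing over $n=t,2t,\dots$ gives a contradiction.

So each pair has $f_n<1$ for some $n$. Compactness and monotonicity give $n_0$ with $\max f_{n_0}<1$.

Let $z$ have linked support. Changing its sign if necessary, assume $\|z^+\|\ge\|z^-\|$. If $z^-=0$, both sides of (14) vanish. Otherwise put $u_1=z^+/\|z^+\|$ and $u_2=z^-/\|z^-\|$. Then
$$
(zQ_\sigma)^+\le\|z^+\|\,u_1Q_\sigma,\qquad(zQ_\sigma)^-\le\|z^-\|\,((u_2-u_1)Q_\sigma)^+ ,
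$$
so $\sum_{|\sigma|=n}\psi(zQ_\sigma)\le f_n(u_1,u_2)\psi(z)$. Each $zQ_\sigma$ is zero or has linked support, so we can iterate in steps of $n_0$. This proves (14).

Inequality (15) is trivial for $i=i_0$. Otherwise apply (14) to $z=e_i-se_{i_0}$, divide by $\sqrt s$ and let $s\to\infty$.

For the last claim, fix a mode $i$. Put $\zeta=\mathbb P(\vartheta_t=i\mid\omega,Z)$ and $\bar\zeta=\mathbb E(\zeta\mid\omega)$. Condition on $\vartheta_0$ and $r(0,t]$, and let $u$ be the resulting law of $\vartheta_t$, whose support is linked. For $s\in[0,1]$ and $z=u(i)e_i-su$, Bayes' formula gives
$$
\|(zQ_\sigma)^\pm\|=\|uQ_\sigma\|\ \mathbb E\big((\zeta-s)^\pm\mid\omega\big)\qquad\text{when }r(t,a]=\sigma .
$$
The conditional probability of $r(t,a]=\sigma$ is $\|uQ_\sigma\|$, and $\psi(z)\le1$. Thus (14) yields
$$
\mathbb E\min\big\{\mathbb E((\zeta-s)^+\mid\omega),\ \mathbb E((\zeta-s)^-\mid\omega)\big\}\le C\gamma^{a-t}.
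$$
The minimum is the first term for $s\ge\bar\zeta$ and the second for $s\le\bar\zeta$. Integrating over $s$ gives $\frac12\mathbb E(\zeta-\bar\zeta)^2\le C\gamma^{a-t}$.

Given $(\omega,\vartheta_t)$, the path up to time $t$ is independent of $Z$. The $\ell^1$ distance between the two laws is therefore the sum over $i$ of $\mathbb E|\zeta-\bar\zeta|$, and the claim follows. $\square$

#### Good blocks

Given the clusters and the anchor, the expected cost of stabilizing need not be bounded uniformly in the horizon. We show that, with high probability, it is bounded at a positive fraction of the times.

Let $\ell\ge d$ be a multiple of $h$, and let $a=b\ell$. Stabilizing from $n\ell$ to $(n+1)\ell$ multiplies $\Xi$ on the right by a matrix $\Phi_n$. This matrix is a function of $\vartheta_{n\ell},\dots,\vartheta_{(n+1)\ell}$, and
$$
\mathbb E(|\Phi_n|^2\mid\vartheta_{n\ell})\le2^{-\ell/h}\le1/2 . \tag{16}
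$$
Put $\Gamma_b=1$ and $\Gamma_n=1+|\Phi_n|^2\Gamma_{n+1}$. There is $\kappa\ge2q$, depending on $\ell$ but not on $b$, such that stabilizing from $n\ell$ to $a$ costs at most $\kappa\Gamma_n|\Xi_{n\ell}|^2$, including the terminal term $K|\Xi_a|^2$. Define the column vectors
$$
\beta_n(i)=Q_{r(n\ell,a]}(i,Z),\qquad\eta_n(i)=\beta_n(i)\,\mathbb E\big(\Gamma_n\mid\vartheta_{n\ell}=i,\ r(n\ell,a],\ Z\big),
$$
with $\eta_n(i)=0$ when $\beta_n(i)=0$. Note that $\eta_n\ge\beta_n$.

Given $R\ge1$, call $n$ *good* if $\eta_n(i)\le R\beta_n(j)$ whenever $i$ and $j$ are both possible values of $\vartheta_{n\ell}$ given $(\omega,Z)$. This property depends only on $(\omega,Z)$.

**Lemma 3.8.** *There are $\ell$, $R$ and $\delta>0$ such that, for all $1\le\nu\le b$, at least $\delta\nu$ of the indices $1,\dots,\nu$ are good, except on an event of probability at most $C\gamma^\nu$.*

**Proof.** We use a Foster–Lyapunov argument, backwards in $n$. Let $\mathcal S_n$ be the set of modes $i$ such that $\{i,\vartheta_{n\ell}\}$ is linked and $\beta_n(i)>0$. It contains all possible values of $\vartheta_{n\ell}$ given $(\omega,Z)$, because they all lie in the support of $e_{\vartheta_0}Q_{r(0,n\ell]}$. With maxima and minima taken over $\mathcal S_n$, put
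$$
B_n=\frac{\max\beta_n}{\beta_n(\vartheta_{n\ell})},\qquad W_n=\frac{\max\eta_n}{\beta_n(\vartheta_{n\ell})},\qquad\Lambda_n=\frac{\max\beta_n}{\min\beta_n}.
$$
These numbers are at least 1, and they equal 1 for $n=b$. If $W_n\Lambda_n\le R$, then $n$ is good.

*Step 1: recursions.* Write $i_0=\vartheta_{n\ell}$, $j_0=\vartheta_{(n+1)\ell}$ and $\sigma=r(n\ell,(n+1)\ell]$. Then
$$
\beta_n=Q_\sigma\beta_{n+1},\qquad\eta_n=\beta_n+\widetilde Q_\sigma\eta_{n+1},
$$
where $\widetilde Q_\sigma(i,j)=\mathbb E\big(|\Phi_0|^2\mathbb 1_{\{r(0,\ell]=\sigma,\,\vartheta_\ell=j\}}\mid\vartheta_0=i\big)$. In a row $i\in\mathcal S_n$, only indices $j\in\mathcal S_{n+1}$ contribute to these products. Also $\beta_n(i_0)\ge Q_\sigma(i_0,j_0)\beta_{n+1}(j_0)$.

In $\beta_n(i)$, the terms with $Q_\sigma(i_0,j)>0$ add up to at most $\mu^{-\ell}\beta_n(i_0)$. The other terms add up to at most $\Omega_\sigma(i,i_0)\max\beta_{n+1}$. Consequently
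$$
B_n\le\mu^{-\ell}+\xi_nB_{n+1},\qquad W_n\le B_n+\zeta_nW_{n+1}, \tag{17}
$$
where
$$
\xi_n=\frac{\sum_{i:\,\{i,i_0\}\text{ linked}}\Omega_\sigma(i,i_0)}{Q_\sigma(i_0,j_0)},\qquad\zeta_n=\frac{\sum_{i,j}\widetilde Q_\sigma(i,j)}{Q_\sigma(i_0,j_0)}.
$$

Next, $\max\beta_n\le\max\beta_{n+1}$ and $\min\beta_n\ge\mu^\ell\min\beta_{n+1}$. Let $\mathcal E_n$ be the event that there are modes $i,j$ with $Q_\sigma(i,j_0)=0$, $Q_\sigma(i,j)>0$ and $\{j,j_0\}$ mergeable.

Every $i\in\mathcal S_n$ has some $j$ with $Q_\sigma(i,j)\beta_{n+1}(j)>0$. Since also $\beta_{n+1}(j_0)>0$, the pair $\{j,j_0\}$ is mergeable. Outside $\mathcal E_n$ we thus have $Q_\sigma(i,j_0)>0$, which gives $\min\beta_n\ge\mu^\ell\beta_{n+1}(j_0)$. Hence
$$
\Lambda_n\le\mu^{-\ell}\big(B_{n+1}+\mathbb 1_{\mathcal E_n}\Lambda_{n+1}\big). \tag{18}
$$

*Step 2: choice of $\ell$.* Let $\mathcal H_n$ be the $\sigma$-field generated by $\vartheta_{n\ell},\dots,\vartheta_a$. The variables $B_n,W_n,\Lambda_n$ are $\mathcal H_n$-measurable. Given $\mathcal H_{n+1}$, the pair $(i_0,\sigma)$ has law $\pi(i_0)Q_\sigma(i_0,j_0)/\pi(j_0)$. By (15) and (16),
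$$
\mathbb E(\xi_n^{1/2}\mid\mathcal H_{n+1})\le\frac{NC\gamma^\ell}{\pi_*},\qquad
\mathbb E(\zeta_n\mid\mathcal H_{n+1})\le\frac{N2^{-\ell/h}}{\pi_*},\qquad
\mathbb P(\mathcal E_n\mid\mathcal H_{n+1})\le\frac{\mathbb P(\mathcal E_0)}{\pi_*},
$$
with $C$ and $\gamma$ independent of $\ell$.

To bound $\mathbb P(\mathcal E_0)$, let $t_i\le\infty$ be the first time $t$ with $Q_{r(0,t]}(i,\vartheta_t)>0$. This entry stays positive at all later times. If $\mathcal E_0$ occurs with the modes $i,j$, then $t_i>\ell$. With conditional probability at least $\mu^{\ell_0}$, the chain then follows a path along which $j_0$ merges with $j$, and in that case $t_i\le\ell+\ell_0$. Therefore
$$
\mathbb P(\mathcal E_0)\le\mu^{-\ell_0}\sum_i\mathbb P(\ell<t_i\le\ell+\ell_0)\longrightarrow0\qquad(\ell\to\infty).
$$
Fix $\ell$ so that all three bounds are at most $1/4$. From here on, constants may depend on this $\ell$.

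*Step 3: drift.* Choose $\alpha\in(0,1/2]$ with $\mu^{-\alpha\ell}\le2$, and put $\lambda=4^{-\alpha}$. Raise (17) and (18) to the power $\alpha$. Subadditivity and Jensen's inequality give
$$
\begin{aligned}
\mathbb E(B_n^\alpha\mid\mathcal H_{n+1})&\le2+\lambda B_{n+1}^\alpha,\\
\mathbb E(W_n^\alpha\mid\mathcal H_{n+1})&\le2+\lambda B_{n+1}^\alpha+\lambda W_{n+1}^\alpha,\\
\mathbb E(\Lambda_n^\alpha\mid\mathcal H_{n+1})&\le2B_{n+1}^\alpha+\lambda\Lambda_{n+1}^\alpha .
\end{aligned}
$$
So $\Theta_n=\frac6{1-\lambda}B_n^\alpha+W_n^\alpha+\Lambda_n^\alpha\ge1$ satisfies
$$
\mathbb E(\Theta_n\mid\mathcal H_{n+1})\le\tfrac{1+\lambda}2\,\Theta_{n+1}+C .
$$
It follows that $\mathbb E\Theta_n\le C$ for all $n\le b$. There are also $R_0\ge1$, $\lambda_1<1$ and $C_1\ge1$ such that the right side is at most $\lambda_1\Theta_{n+1}$ when $\Theta_{n+1}>R_0$, and at most $C_1\Theta_{n+1}$ otherwise.

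Let $g$ be the number of $n\in\{1,\dots,\nu\}$ with $\Theta_n\le R_0$. Successive conditioning gives
$$
\mathbb E\big(\Theta_0\,\lambda_1^{-(\nu-g)}C_1^{-g}\big)\le\mathbb E\Theta_\nu\le C .
$$
Hence $\mathbb P(g<\delta\nu)\le C(\lambda_1^{1-\delta}C_1^\delta)^\nu$. Take $\delta$ so small that $\lambda_1^{1-\delta}C_1^\delta<1$, and take $R=R_0^{2/\alpha}$. $\square$

#### Closing the gap

**Lemma 3.9.** *With $\ell$ as in Lemma 3.8, $V_a^+\le V_a^-+C\gamma^a$ for all multiples $a=b\ell$ of $\ell$.*

**Proof.** It suffices to treat large $b$. The integers $1\le\nu\le\nu_1<b$ are chosen at the end.

*Step 1: decay of the optimal anchored policy.* Let $U^\circ$ attain $V_a^-$, with states $\Xi_t^\circ$ and costs $c_t^\circ$. An anchored policy can be chosen separately for each value of $(\omega,Z)$, so $U^\circ$ also minimizes the conditional cost given $(\omega,Z)$. Put
$$
T_n=\mathbb E\Big(\sum_{t=n\ell}^{a-1}c_t^\circ\ \Big|\ \omega,Z\Big),\qquad s_n=\mathbb E\big(|\Xi^\circ_{n\ell}|^2\mid\omega,Z\big).
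$$
By (12), $qs_n\le T_n-T_{n+1}$ for $n<b$. If $n$ is good, then
$$
\mathbb E(\Gamma_n\mid\vartheta_0,\dots,\vartheta_{n\ell},\omega,Z)=\eta_n(\vartheta_{n\ell})/\beta_n(\vartheta_{n\ell})\le R .
$$
Stabilizing from $n\ell$ then has conditional cost at most $\kappa Rs_n$, terminal term included. Optimality gives $T_n\le\kappa Rs_n$, and so
$$
T_{n+1}\le\Big(1-\frac q{\kappa R}\Big)T_n\qquad\text{for good }n<b. \tag{19}
$$
This comparison of the remaining cost with the running cost is familiar from receding horizon control [8].

*Step 2: paying the terminal cost.* Let $\mathcal G$ be the event that at least $\delta\nu$ of the indices $1,\dots,\nu$ are good. On $\mathcal G$, let $\tau$ be the last of these indices. Both $\mathcal G$ and $\tau$ are determined by $(\omega,Z)$. Define an anchored policy $U$ as follows:

- on $\mathcal G$, follow $U^\circ$ before time $\tau\ell$ and then stabilize;
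- outside $\mathcal G$, stabilize from time 0.

On $\mathcal G$, the conditional cost of stabilizing is at most $\kappa Rs_\tau\le(\kappa R/q)T_\tau$. By (19) and the monotonicity of $T_n$, this is at most $C\gamma^\nu T_0$.

Outside $\mathcal G$, the cost is at most $\kappa n_x\Gamma_0$, where $\Gamma_0=\sum_{j=0}^b|\Phi_0|^2\cdots|\Phi_{j-1}|^2$. The $j$th term is at most $C^j$ on every path and has mean at most $2^{-j}$. By Lemma 3.8,
$$
\mathbb E(\Gamma_0\mathbb 1_{\mathcal G^c})\le\sum_{j\ge0}\min\big(C^j\,\mathbb P(\mathcal G^c),\,2^{-j}\big)\le C\gamma^\nu ,
$$
as one sees by splitting the sum at a small multiple of $\nu$. Since $\mathbb ET_0=V_a^-\le C$, the policy $U$ satisfies
$$
\mathbb E\Big(\sum_{t<a}c_t+K|\Xi_a|^2\Big)\le V_a^-+C\gamma^\nu . \tag{20}
$$

*Step 3: a bound on every path.* Work on $\mathcal G$. Comparing $U^\circ$ with zero controls before $\tau\ell$, followed by stabilization, gives $T_0\le C^\nu$.

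Given $(\omega,Z)$, the probability of a compatible path $(\vartheta_0,\dots,\vartheta_{\tau\ell})$ is proportional to the product of its transition probabilities and $\beta_\tau(\vartheta_{\tau\ell})$. Since $\tau$ is good, the positive values of $\beta_\tau$ involved are within a factor $R$ of each other. So this probability is either zero or at least $\mu^{\tau\ell}/R$.

On paths of positive conditional probability we therefore have $c_t^\circ\le R\mu^{-\tau\ell}T_0\le C^\nu$ for $t<\tau\ell$. As $H_iH_i'>0$, this gives $|U_t|\le C^\nu$. For $t<\tau\ell$, redefine $U_t=0$ whenever $(\vartheta_0,\dots,\vartheta_t)$ has conditional probability zero. This does not affect (20).

The bound $|U_t|\le C^\nu$ for $t<\tau\ell$ now holds on every path, whether or not the path is compatible with the anchor given to the policy. By (10) and the boundedness of the $\Phi_n$, there is $C_2$, independent of $\nu$, $\nu_1$ and $b$, such that on every path, on $\mathcal G$ or not,
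$$
|\Xi_{\nu\ell}|^2\le C_2^\nu,\qquad\sum_{t<\nu_1\ell}c_t\le C_2^{\nu_1}. \tag{21}
$$

*Step 4: removing the anchor.* Run $U$ with $\widehat Z$ in place of $Z$. This makes sense because $(\omega,\widehat Z)$ and $(\omega,Z)$ have the same law. By (21) and Lemma 3.7, the expected cost before time $\nu_1\ell$ changes by at most $CC_2^{\nu_1}\gamma^{b-\nu_1}$.

From time $\nu\ell$ on, the policy always stabilizes. Its cost from time $\nu_1\ell$ on, terminal term included, is therefore at most
$$
\kappa C_2^\nu\,|\Phi_\nu|^2\cdots|\Phi_{\nu_1-1}|^2\,\Gamma_{\nu_1},
$$
whose mean is at most $2\kappa C_2^\nu2^{-(\nu_1-\nu)}$. With (20), the total expected cost is at most
$$
V_a^-+C\big(\gamma^\nu+C_2^{\nu_1}\gamma^{b-\nu_1}+C_2^\nu2^{-(\nu_1-\nu)}\big).
$$
Take $\nu_1=\lfloor\epsilon b\rfloor$ and $\nu=\lfloor\epsilon\nu_1\rfloor$ with a small fixed $\epsilon>0$. All three error terms then decay exponentially in $b$.

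Finally, $\widehat Z$ can be generated from $\omega$ and an independent uniform variable. Fix a value of that variable for which the expected cost does not exceed its average. The result is a policy that is not anchored, so the bound holds for $V_a^+$. $\square$

**Proof of Theorem 3.3.** Clearly (ii) implies (i).

*From (i) to (a), (c) and (ii).* Assume (i). Lemmas 3.4, 3.6 and 3.9 give, for every positive multiple $a$ of $\ell$,
$$
V_a^--C\gamma^a\le J_k^\infty\le J_k^m\le V_a^-+C\gamma^a,\qquad k\ge2a,\quad a\le m\le\infty . \tag{22}
$$
For $k\le m$ we have $J_k^m=J_k^\infty$. For $k>m\ge m_0:=2\ell$, apply (22) with the largest multiple $a$ of $\ell$ not exceeding $m/2$. This proves (a).

By (22), $J_k^\infty$ is a Cauchy sequence, and its limit satisfies $|J-V_a^-|\le C\gamma^a$. The numbers $V_a^-$ do not depend on $\pi_0$, $\bar x$ or $\Psi$. Taking $a$ near $k/2$ proves (c). Together, (a) and (c) give (ii).

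*From (i) to (iii).* Let $m\ge m_0$, with $a$ as in the proof of (a). Iterate the right side of (6) starting from zero. By monotonicity, the iterates are nondecreasing, and the $t$th one is at most the $Y_{m+t}$ given by (5) for $\pi_0=\pi$. By Lemma 3.6 and continuity, they converge to a solution with
$$
\sum_v\operatorname{tr}\bar Y(v)\le V_a^+\le C . \tag{23}
$$

*From (iii) to (ii), and uniqueness.* Let $\bar Y\ge0$ solve (6) for some finite $m$. For $k\ge m$, the index $v_k$ lies in the support of $\bar p$. With the gains $\bar M$, write (7) as $X_{k+1}=\mathcal TX_k+\mathcal Np_k$, where $\mathcal T$ and $\mathcal N$ are linear and order preserving. Then $\bar Y=\mathcal T\bar Y+\mathcal N\bar p$.

For a row vector $e$, consider $e\,\big(\sum_{t<d}\mathcal T^t\mathcal N\bar p\big)(v)\,e'$. This is the stationary expectation of $(c_0+\dots+c_{d-1})\mathbb 1_{\{v_k=v\}}$, for $k\ge m+d$, when $\Xi_0=e$ and $U_t=\Xi_t\bar M(v_{k-1-t})$. So (12) gives
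$$
\bar Y(v)-(\mathcal T^d\bar Y)(v)\ge q\,\bar p(v)I .
$$
Consequently
$$
\bar Y(v)\ge q\bar p(v)I,\qquad\mathcal T^t\bar Y\le(1-\delta_m)^{\lfloor t/d\rfloor}\bar Y,\qquad\delta_m=\frac{q\min_v\bar p(v)}{\sum_v\operatorname{tr}\bar Y(v)}>0 . \tag{24}
$$
In particular $\mathcal T^t\to0$. If $\bar M$ is used from time $j\ge m$ on, and $p_k\le c\,\bar p$ for all $k\ge j$, then
$$
X_{j+t}\le c\,\bar Y+\mathcal T^tX_j . \tag{25}
$$
With $j=m$ and $c=1/\pi_*$, this proves (ii).

If $\widehat Y\ge0$ is another solution, (4) gives $\widehat Y-\bar Y\le\mathcal T(\widehat Y-\bar Y)$. Iterating yields $\widehat Y\le\bar Y$, and symmetry gives uniqueness.

*The remainder of (b).* Let $m\ge m_0$. We have $\min_v\bar p(v)\ge C^{-m}$, so (23) and (24) give $\delta_m\ge C^{-m}$. By (a) and (c), $J_{2m}^m\le C$, so (24) also gives $Y_{2m}\le C^m\bar Y$. For $k\ge2m$, (A1) gives $p_k\le(1+C\gamma^m)\bar p$.

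First consider the observer that switches from $M^\star$ to $\bar M$ at time $2m$. By (24) and (25), there is a time $k_m\ge2m$, with $k_m\le2m+Cm/\delta_m\le C^m$, at which
$$
X_{k_m}\le\widehat c\,\bar Y,\qquad\widehat c=1+C\gamma^m+2^{-m}.
$$
By Theorem 3.2, $Y_{k_m}\le\widehat c\,\bar Y$ as well.

Now consider the observer that switches at time $k_m$. For $k\le k_m$ its error is $J_k^m$, and (a) applies. For $k\ge k_m$ we have $\mathcal T(\widehat c\,\bar Y)+\mathcal Np_k\le\widehat c\,\bar Y$, so $X_k\le\widehat c\,\bar Y$ by induction. By (23), Lemma 3.9 and (22),
$$
E|\widetilde x_k|^2\le\widehat c\,V_a^+\le J_k^\infty+C\gamma^m .\qquad\square
$$

## 4 Properties of the finite memory CLMMSE

### 4.1 Number of matrices to be computed and stored

Assume (A1), (A2) and (i). The observer of Theorem 3.3(b) stores at most $(k_m+1)NN_C^m\le C^m$ gains in total. From time $k_m$ on it uses at most $NN_C^m$ of them.

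For $\varepsilon\in(0,1/2)$, a memory $m=O(\log(1/\varepsilon))$ gives $E|\widetilde x_k|^2\le J_k^\infty+\varepsilon$ for every $k$. The table then has at most $\varepsilon^{-c}$ entries, with $c$ depending on the system and the partition. It serves every horizon. By comparison, the table of [4] has size of order $N_C^s$ for horizon $s$ when $N_C\ge2$.

### 4.2 Linking the Kalman filter and the standard LMMSE

For $m=0$, (5) is the standard Markovian LMMSE. For singleton clusters and $m=\infty$, it is the KF [4, Section 4.3]. Under (A1) and (A2), Theorem 3.3 thus gives an exact criterion: *the expected error covariance of the KF is bounded if and only if (6), with singleton clusters, has a positive semidefinite solution for some finite $m$.* All four system matrices may jump, and the $A_i$ may be singular.

When the criterion holds, the table of Section 4.1 comes within $\varepsilon$ of the KF at all times. If $(x_0,w)$ is Gaussian, the KF is the conditional mean. The table is then within $\varepsilon$ of the best estimator based on the modes and the past outputs, linear or not.

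### 4.3 General LMMSE

Consider a filter
$$
\xi_{k+1}=F_k\xi_k+B_ky_k+b_k,\qquad z_k=O_k\xi_k ,
$$
with deterministic $\xi_0$, an internal state of any finite dimension, and coefficients that are functions of $v_k$. Unrolling the recursion shows that $z_k\in\mathcal L_k^m$. By Theorem 3.2, no such filter improves on (2) with gains $M^\star$. For $m=\infty$ and internal dimension $n_x$, this was stated without proof in [4, Section 4.4].

## 5 Illustrative examples

In both examples there are two modes, the $\theta(k)$ are independent and uniform, and the clusters are singletons. Assumptions (A1) and (A2) hold.

**The exponential order cannot be improved.** Let $n_x=1$, $A_1=0$, $A_2=1$, $L_i=1$, $G_i=[1\ \ 0]$, $H_i=[0\ \ 1]$ and $\Psi=1$. The Kalman variance satisfies $\Sigma_{k+1}=1$ after mode 1 and $\Sigma_{k+1}=f(\Sigma_k)$ after mode 2, where $f(s)=1+s/(1+s)$. It stays in $[1,2]$, so (i) holds. The Kalman gain in mode 2 is $f(\Sigma_k)-1$.

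Given $\theta$, the error variance of any observer is at least $\Sigma_k$. Completing squares therefore gives
$$
J_{k+1}^m-J_{k+1}^\infty\ge E\Big(\big(M_k^\star(v_k)-f(\Sigma_k)+1\big)^2\mathbb 1_{\{\theta(k)=2\}}\Big).
$$
For $k\ge m+2$, consider the events that the last visit to mode 1 up to time $k$ occurs at $k-m-1$ and at $k-m-2$, respectively. Each has probability at least $2^{-m-3}$, and $v_k$ is the same on both. The corresponding Kalman gains differ by
$$
f^{m+2}(1)-f^{m+1}(1)\ge\tfrac12\,9^{-m-1},
$$
where powers denote iterates, because the derivative of $f$ is at least $1/9$ on $[1,2]$. Hence
$$
J_{k+1}^m-J_{k+1}^\infty\ge\tfrac1{32}\,162^{-(m+1)},\qquad k\ge m+2 .
$$

**The required memory can be arbitrarily long.** Label the modes $\pm1$ and put $u_i=(1,i)'$. Fix an integer $n\ge1$, and let the state consist of blocks $x^1,\dots,x^n\in\mathbb R^2$, with
$$
x^1_{k+1}=2u_{\theta(k)}[0\ \ 1]\,x_k^n+w_k^1,\qquad x_{k+1}^j=x_k^{j-1}+w_k^j\quad(2\le j\le n),\qquad y_k=[1\ \ 0]\,x_k^n+w_k^0 .
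$$
Take $\bar x=0$ and $\Psi=I$.

Suppose that $m<n$ and that the gains before time $k$ are zero. Given $\theta$, the blocks of the error are uncorrelated. The last block has covariance $\alpha_ku_{\theta(k-n)}u_{\theta(k-n)}'+\beta_kI$, with deterministic $\alpha_k$ and $\beta_k$; the first term is absent for $k<n$. The mode $\theta(k-n)$ is independent of $v_k$, and the two matrices $u_iu_i'$ average to $I$. So $Y_k(v)$ is block diagonal and its last block is a multiple of $I$. This gives $A_vY_k(v)L_v'=0$. By induction all optimal gains vanish, and $J_k^m=E|x_k|^2\to\infty$.

For $m=n$, use zero gains before time $n$. Afterwards, take the gain whose first block is $2\theta(k-n)u_{\theta(k)}$ and whose other blocks vanish. Then
$$
\widetilde x^1_{k+1}=2u_{\theta(k)}\big([-\theta(k-n)\ \ 1]\,\widetilde x_k^n-\theta(k-n)w_k^0\big)+w_k^1 .
$$
The block $\widetilde x_k^n$ is a multiple of $u_{\theta(k-n)}$ plus $n$ noise vectors, and the row $[-\theta(k-n)\ \ 1]$ annihilates $u_{\theta(k-n)}$. The mean square error is therefore bounded. So the smallest memory giving bounded error is exactly $n$, and $m_0$ cannot be bounded in terms of the Markov chain and the partition alone.

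## 6 Concluding remarks

For an ergodic chain and a state that is uniformly controllable from the noise, every CLMMSE behaves in one of two ways. Either its error tends to infinity, or the error converges and can be matched within $\varepsilon$, at all times, by a table of size polynomial in $1/\varepsilon$. The second case is characterized by the algebraic equations (6).

The constants come from compactness and limiting arguments, and we have not made them explicit. In particular, solving (6) for increasing $m$ certifies boundedness when it holds, but gives no stopping rule when it fails. Explicit bounds on $m_0$ and $\gamma$, and the replacement of (A2) by a stabilizability condition, are natural next questions.

## References

[1] J. J. Birch. Approximations for the entropy for functions of Markov chains. *Ann. Math. Statist.* 33 (1962), 930–938.

[2] P. Bougerol. Kalman filtering with random coefficients and contractions. *SIAM J. Control Optim.* 31 (1993), 942–959.

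[3] T. Chen and S. Kiefer. On the total variation distance of labelled Markov chains. *Proc. CSL-LICS*, 2014.

[4] E. F. Costa and B. de Saporta. Linear minimum mean square filters for Markov jump linear systems. *IEEE Trans. Automat. Control* 62 (2017), 3567–3572. Section numbers refer to arXiv:1601.00772.

[5] O. L. V. Costa, M. D. Fragoso and R. P. Marques. *Discrete-Time Markov Jump Linear Systems.* Springer, 2005.

[6] B. de Saporta and E. F. Costa. Approximate Kalman–Bucy filter for continuous-time semi-Markov jump linear systems. arXiv:1409.2631.

[7] D. Dolz, D. E. Quevedo, I. Peñarrocha and R. Sanchis. Performance vs complexity trade-offs for Markovian networked jump estimators. arXiv:1403.5151.

[8] L. Grüne and A. Rantzer. On the infinite horizon performance of receding horizon controllers. *IEEE Trans. Automat. Control* 53 (2008), 2100–2111.

[9] D. Gutierrez and E. F. Costa. On the linear quadratic problem for systems with time reversed Markov jump parameters and the duality with filtering of Markov jump linear systems. arXiv:1611.07558.

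[10] T. Kaijser. A limit theorem for partially observed Markov chains. *Ann. Probab.* 3 (1975), 677–696.

[11] S. Kiefer and A. P. Sistla. Distinguishing hidden Markov chains. arXiv:1507.02314.

[12] J.-W. Lee and G. E. Dullerud. Uniform stabilization of discrete-time switched and Markovian jump linear systems. *Automatica* 42 (2006), 205–218.

[13] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan and S. S. Sastry. Kalman filtering with intermittent observations. *IEEE Trans. Automat. Control* 49 (2004), 1453–1464.

[14] S. C. Smith and P. Seiler. Estimation with lossy measurements: jump estimators for jump systems. *IEEE Trans. Automat. Control* 48 (2003), 2163–2171.

[15] N. F. Travers. Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition. arXiv:1211.6181.
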